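# How Long May Random Links Persist? A Sharp Threshold for Locality in Stochastic Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable multi-agent reinforcement learning (MARL) relies on local $Q$-functions that depend only weakly on distant agents. Lin, Qu, Huang and Wierman conjectured that this dependence decays polynomially when random links have power-law probabilities, and asked what happens when links are not redrawn at every step. We study a $D$-dimensional grid on which a link of length $r$ has probability $O(r^{-\alpha})$ and each draw of the links is kept for $\ell$ steps. For every $\ell$ there is a sharp threshold $\alpha=a_\ell D$, where $a_\ell$ is the value of an explicit coloring problem. Above it, the decay is always polynomial. Below it, we construct systems whose decay is only polylogarithmic. We show that $a_1=1$, which confirms the conjecture in the original model, and that $2-a_\ell=\ell^{-\ell/2}e^{O(\ell)}$. Thus a few steps of persistence destroy polynomial locality on almost all of $D<\alpha<2D$, but no fixed number of steps destroys it on the whole interval.

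## 1 Introduction

The joint state space of a network of agents is exponentially large. Scalable MARL methods therefore let each agent evaluate its $Q$-function from its $\kappa$-hop neighborhood alone [1, 2, 3]. Their accuracy is limited by $\mu(\kappa)$, the influence that agents outside this neighborhood have on the $Q$-function.

Lin, Qu, Huang and Wierman [1] brought this approach to networks with random long-range links. Their model bounds only the probability of each individual link, so simultaneous links may be correlated in any way. However, the whole link set is drawn afresh at every step. They proved near-exponential decay for exponential link probabilities, conjectured polynomial decay for power laws, and left temporally dependent links open.

Links often outlast a decision step. A wireless channel has a coherence time, and a schedule is kept for a whole frame. Information can then cross several correlated links from the same draw. This leads to our question: *How long may random links persist before polynomial locality is lost?*

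**Contributions.** We first prove a dichotomy for every holding time $\ell$ (Theorem 2.2). The worst-case decay is polynomial for $\alpha>a_\ell D$ and polylogarithmic for $D<\alpha<a_\ell D$. The constant $a_\ell$ does not depend on the dimension, the discount factor or the policy radius. Across the threshold, the radius that a local critic needs for accuracy $\varepsilon$ jumps from $\mathrm{poly}(1/\varepsilon)$ to $\exp(\varepsilon^{-\Omega(1)})$.

We then show that $a_\ell$ approaches $2$ at a factorial rate (Theorem 2.3). In particular, at $\alpha=(2-\varepsilon)D$ the shortest holding time that breaks the conjecture is
$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$

The main tool is an entropy bound for paths that use several arbitrarily correlated links from each draw (Theorem 3.2). It is the linear programming dual of our family of examples, so the two meet exactly.

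**Related literature.** The closest work is [1], which supplies the model, the conjecture and the reduction from $Q$-functions to paths. Other locality results, including recent ones, derive exponential decay from finite-range or weak interactions on a fixed graph [2, 3, 4, 5].

For independent power-law links with $D<\alpha<2D$, graph distances and passage times are polylogarithmic [6, 7]. Hubs can make distances doubly logarithmic. Gracar, Grauer and Mörters [8] determine when this happens for graphs with independent vertex marks and a product bound on joint edge probabilities. Specific dynamic models are studied in [9, 10]. These works assume a joint law or a product bound, whereas we optimize over all joint laws with given marginal bounds.

Our examples borrow the idea of increasingly powerful hubs from scale-free graphs [8], and that of binary subdivision from Biskup [6]. Matching a construction to an entropy bound by duality follows Friedgut and Kahn [11]. Splitting relative entropy over independent coordinates after conditioning on a rare event is familiar from Raz [12].

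## 2 Networked MARL with Persistent Links

The agents form a finite grid $\{0,\dots,n-1\}^D$ with graph distance $|x-y|$. We write $N_i^\kappa$ for the agents within distance $\kappa$ of agent $i$. Local state and action spaces are finite. A *link set* is a set of ordered pairs containing all self-loops, where $(j,i)$ means that $j$ can affect $i$. Logarithms are base 2 unless indicated.

*Transitions and rewards.* As in [1], exogenous link sets $L^s_t$ and $L^r_t$ are active at time $t$. Given $L_t^s$, the agents move independently. The law of $s_i(t+1)$ depends on $L^s_t$ and on the states and actions of the agents linked to $i$ in it. The reward $r_i(t)\in[0,1]$ depends on $L^r_t$ in the same way. We put $L_t=L^s_t\cup L^r_t$.

*Policy.* Agent $i$ draws its action using the states in $N_i^\beta$. For $\gamma\in(0,1)$, its local $Q$-function is
$$Q_i(s,a)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr_i(t)\ \Big|\ s(0)=s,\ a(0)=a\Big].$$

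**Assumption 2.1.** The pair $(L^s_t,L^r_t)$ is drawn independently from a distribution $\mathcal D$ at times $0,\ell,2\ell,\dots$ and is unchanged in between. For all agents $x,y$,
$$\mathbb P\big((x,y)\in L_t\big)\le c\,(1+|x-y|)^{-\alpha}.\tag{1}$$

The model of [1] is the case $\ell=1$. We assume $\alpha>D$, which keeps expected degrees bounded. The positive constants $C$ and $\nu$ may change from line to line. They depend on the model parameters but never on the size of the grid.

### 2.1 $\mu$-decay Property

Let $\mu(\kappa)$ be the supremum of $|Q_i(s,a)-Q_i(s',a')|$ over agents $i$, policies, and pairs $(s,a),(s',a')$ that agree on $N_i^\kappa$. This is the best decay function in Definition 2.1 of [1].

Let $\hat L_t$ consist of the pairs $(x,y)$ such that $(x,z)\in L_t$ for some $z\in N_y^\beta$. It satisfies (1) with a larger constant. An *escape path* is a sequence $x_0=i,x_1,\dots,x_t$ with $x_t\notin N_i^\kappa$ and $(x_k,x_{k-1})\in\hat L_{t-k}$ for all $k$. Let $P_t(\kappa)$ be the largest probability, over $i$, that one exists.

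The next lemma is a form of Theorem 2.1 of [1]. It needs no independence over time, as we check in Appendix A.1.

**Lemma 2.1.** *For every $t$, $\ \mu(\kappa)\le\big(\gamma^t+P_t(\kappa)\big)/(1-\gamma)$.*

### 2.2 The Threshold

Our main result concerns the constant $a_\ell$ of Definition 3.1 below. It is proved in Appendices A.4 and A.5.

**Theorem 2.2 (Sharp Threshold).** *Suppose Assumption 2.1 holds.*

*(a) If $\alpha>a_\ell D$, every system satisfies $\mu(\kappa)\le C\kappa^{-\nu}$ for all $\kappa\ge1$.*

*(b) If $D<\alpha<a_\ell D$, every grid of side $2^N$ carries a system with $c=1$, binary states and a single action that has the following property. For every agent $i$ and every $3\le\kappa\le2^{N/C}$, there are states $s,s'$ that agree on $N_i^\kappa$ and satisfy*
$$Q_i(s')-Q_i(s)\ge(\log\kappa)^{-C}.$$

In case (b), any critic that reads only $N_i^\kappa$ has sup-norm error at least $\frac12(\log\kappa)^{-C}$, whatever its architecture or sample size. Slow mixing is not the cause. In each period of $\ell$ steps, the example resets to a uniformly random state with probability at least $1/2$.

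The second result locates the threshold. It is proved in Appendix B.

**Theorem 2.3 (Factorial Law).** *We have $a_1=1$. For $\ell\ge2$ and $m=\lfloor\ell/2\rfloor$,*
$$\tfrac15(6\ell)^{-\lceil\ell/2\rceil}\ \le\ 2-a_\ell\ \le\ \min\Big\{\frac12,\ \frac{2^{m-1}}{m!}\Big\}.$$
*Hence $\log\frac1{2-a_\ell}=\frac\ell2\log\ell+O(\ell)$.*

In the plane, for example, polynomial decay holds for every $\alpha>2$ when $\ell=1$. It fails for every $\alpha\in(2,3.9997]$ when $\ell=20$. The case $\ell=1$ can also be obtained by counting paths. The difficulty for larger $\ell$ is that the probabilities of the links on a path no longer multiply.

The following complements are proved in Appendix A.6. Part (a) shows that the order of decay in Theorem 2.2(b) is the worst possible. Part (c) shows that $a_\ell$ also governs the i.i.d. model when the policy uses $\ell-1$ rounds of message passing.

**Proposition 2.4.**

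*(a) For any exogenous link process satisfying (1) and all $\kappa\ge3$, $\mu(\kappa)\le C(\log\kappa)^{-\nu}$. If $\alpha>2D$, then $\mu(\kappa)\le C\kappa^{-\nu}$.*

*(b) Suppose the links are kept with a fixed probability $\rho>0$ at each step and are otherwise redrawn from $\mathcal D$. Then the conclusion of Theorem 2.2(b) holds for all $D<\alpha<2D$.*

*(c) Suppose the links are redrawn at every step, and that in place of $N_i^\beta$ agent $i$ observes the agents within $\ell-1$ links of it in $L_t$. Then Theorem 2.2 holds with threshold $a_\ell D$, with binary actions in part (b).*

## 3 Proof Idea: Designs and Entropy

### 3.1 Designs

Write positions in binary, so that digit $j\ge1$ of an agent lies in $\{0,1\}^D$ and has weight $2^{j-1}$. A path then becomes a table, with one column for each agent visited and one row for each digit.

A *profile* is a sequence $u=(u_1,\dots,u_t)$ of nonnegative integers, where $\ell$ divides $t$. *Step* $k$ has *height* $u_k$ and belongs to *block* $B(k)=\lceil k/\ell\rceil$. In the table with columns $0,\dots,t$, step $k$ cuts rows $1,\dots,u_k$ between columns $k-1$ and $k$. The resulting pieces of rows are *runs*. A run is *free* if it does not contain column $0$. Step $k$ *touches* the runs that contain column $k-1$ or column $k$, and $V_k$ denotes the set of these runs.

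Suppose step $k$ of a path changes no digit above $u_k$, for every $k$. Then the path is specified by its starting point and one digit for each free run. Our examples let the random draw of one block prescribe each of these digits. Every prescribed digit makes the links of that block that touch it $2^D$ times rarer. As long as no digit is prescribed twice, a path still exists.

**Definition 3.1.** A *design of rate $a$* consists of a nonzero profile, a coloring of some free runs by blocks, and allowances $w_B\ge0$, such that
$$\mathrm{cr}(k)+w_{B(k)}\ge a\,u_k\qquad\text{for all }k.$$
Here the *credit* $\mathrm{cr}(k)$ is the number of runs in $V_k$ with color $B(k)$. Define
$$\Lambda_\ell(a)=\inf_{\text{designs of rate }a}\frac{\sum_Bw_B}{\max_ku_k},\qquad a_\ell=\inf\{a:\Lambda_\ell(a)>0\}.$$

The function $\Lambda_\ell$ is nondecreasing. To *stretch* a design by an integer $q$ is to replace each row by $q$ copies. This multiplies heights and credits by $q$, and we scale the allowances likewise.

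### 3.2 An Entropy Bound

A *weighting* is a vector $y\ge0$ indexed by steps, with total at most $1$ in each block. For a profile $u$, put
$$Y_B(s)=\sum_{k\in B:\ s\in V_k}y_k,\qquad R(u,y)=\sum_{s\text{ free}}\max_BY_B(s).$$

**Lemma 3.1 (Duality).** *For every rational $a>0$ and nonzero profile $u$, some weighting $y$, vanishing wherever $u$ does, satisfies*
$$a\sum_ky_ku_k-R(u,y)\ge\Lambda_\ell(a)\max_ku_k .$$

The lemma only limits our own examples. The key step is that the same quantity $R$ limits every link distribution.

**Theorem 3.2 (Entropy Bound).** *Let $U_1,\dots,U_{t/\ell}$ be independent random link sets on a finite subset of $\mathbb Z_{\ge0}^D$, with $\mathbb P((x',x)\in U_B)\le p(x,x')$ for a positive function $p$. Fix an agent $i$ and a profile $v$. Let $\mathcal P$ be a nonempty family of sequences $x_0=i,x_1,\dots,x_t$ in which $x_{k-1}$ and $x_k$ agree above digit $v_k$. Let $E$ be the event that some sequence in $\mathcal P$ has $(x_k,x_{k-1})\in U_{B(k)}$ for all $k$. Then, for every weighting $y$,*
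$$\mathbb P(E)\le2^{DR(v,y)}\max_{x\in\mathcal P}\prod_kp(x_{k-1},x_k)^{y_k}.$$

For a $0/1$ weighting this is a union bound that retains at most one link from each draw. Fractional weightings use several correlated links at once. The proofs are in Appendices A.2 and A.3.

The factorial in Theorem 2.3 arises as follows. Near rate $2$, a block has to give up its rows to its neighbors in installments. With help from auxiliary blocks, each installment can be of order $\ell$ times the previous one, and no more. A block has two sides, so it can afford about $\ell/2$ installments on each.

## 4 Concluding Remarks

The polynomial decay conjectured in [1] holds for links redrawn at every step. Under marginal bounds alone, it extends to holding time $\ell$ above $a_\ell D$ and fails below it.

Several questions remain. We have no closed form for $a_\ell$, we do not treat $\alpha=a_\ell D$, and we have not optimized the decay exponents. Our examples also use strong correlations among simultaneous links, as the model permits. It would be useful to know which weak correlation assumptions restore polynomial decay for all $\alpha>D$.

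## A The Sharp Threshold

### A.1 Proof of Lemma 2.1

Run the system from two initial pairs that agree on $N_i^\kappa$, using the same links and the same private randomness. An agent's state or action can differ at time $\tau+1$ only if $\hat L_\tau$ links to it an agent that differs at time $\tau$. The same is true of its reward at time $\tau$.

A difference in $r_i(\tau)$ with $\tau<t$ therefore yields an escape path, after padding with self-loops at $i$. The rewards from time $t$ on contribute at most $\gamma^t/(1-\gamma)$. ∎

### A.2 Proof of Lemma 3.1

Minimize $\sum_Bw_B$ over $w_B\ge0$ and $z_{s,B}\ge0$, where $s$ ranges over the free runs, subject to
$$\sum_Bz_{s,B}\le1,\qquad w_{B(k)}+\sum_{s\in V_k}z_{s,B(k)}\ge au_k.$$
This program has a rational optimal solution. Stretching by a common denominator turns that solution into a design. Hence the optimal value is at least $\Lambda_\ell(a)\max u$.

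The dual program maximizes $a\sum y_ku_k-R(u,y)$ over weightings. Setting $y_k=0$ where $u_k=0$ does not decrease this objective. ∎

### A.3 Proof of Theorem 3.2

We use the following property of the Lovász extension [13]. If $G$ is supermodular on the subsets of a finite set, and $S$ is a random subset with $\mathbb P(s\in S)=Y(s)$, then
$$\mathbb E\,G(S)\le\int_0^1G(\{s:Y(s)>\theta\})\,d\theta.\tag{2}$$

Assume $\mathbb P(E)>0$, and work under $\mathbb Q=\mathbb P(\cdot\mid E)$. Choose a witnessing path as a function of $U=(U_B)_B$. Digits above row $\max v$ are constant, so we discard those rows. Let $X_s$ be the digit of the path on run $s$, and write $X_J=(X_s)_{s\in J}$.

The *ancestors* $\mathrm{an}(s)$ of a run $s$ are the runs in higher rows that contain its columns. A set of runs is *closed* if it contains the ancestors of its members. Put $h_s=H(X_s\mid X_{\mathrm{an}(s)})$. Then $h_s\le D$, and $h_s=0$ unless $s$ is free. Define
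$$T(J)=\sum_{s\in J}h_s-H(X_J),\qquad K_B(J)=\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathbb Q_{U_B\mid X_J}\,\|\,\mathbb P_{U_B}\big).$$
Since $K_B(J)=I(X_J;U_B)+K_B(\emptyset)$, the function
$$G_B(J):=T(J)+K_B(J)=\sum_{s\in J}h_s-H(X_J\mid U_B)+K_B(\emptyset)$$
is supermodular. Also $G_B(\emptyset)\ge0$.

**Step 1: Summing over blocks.** For each $B$, let $J_B$ be a closed set of runs touched by steps of $B$. Let $J=\bigcup_BJ_B$. We claim that
$$\sum_BG_B(J_B)\le\sum_{s\in J}h_s+\log\frac1{\mathbb P(E)}.\tag{3}$$

Order the runs by their first column, breaking ties by decreasing row. The runs preceding $s$ are its ancestors and the set $\mathrm{lf}(s)$ of runs lying entirely to its left. For any closed set $J'$, the chain rule gives
$$T(J')=\sum_{s\in J'}I\big(X_s;X_{J'\cap\mathrm{lf}(s)}\mid X_{\mathrm{an}(s)}\big)\ge0.\tag{4}$$

Suppose $s$ starts at column $k$. Its term in $T(J_B)$ vanishes unless block $B$ has both a column in $s$ and a column to the left of $s$. In that case step $k$ belongs to $B$. So at most one block has a nonzero term for $s$, and that term is at most the term for $s$ in $T(J)$. Hence $\sum_BT(J_B)\le T(J)$.

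Each $K_B$ is monotone, and relative entropy with respect to a product measure is superadditive. Therefore
$$\sum_BK_B(J_B)\le\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathbb Q_{U\mid X_J}\,\|\,\mathbb P_U\big)=I(X_J;U)+\log\frac1{\mathbb P(E)}.$$
Adding the two bounds and using $I(X_J;U)\le H(X_J)$ proves (3).

**Step 2: A single link.** The set $V_k$ is closed, and $X_{V_k}$ determines $x_{k-1}$ and $x_k$. Given $X_{V_k}$, the variable $U_{B(k)}$ is thus supported on an event of $\mathbb P$-probability at most $p(x_{k-1},x_k)$. Together with (4), this gives
$$G_{B(k)}(V_k)\ge\mathbb E_{\mathbb Q}\log\frac1{p(x_{k-1},x_k)}.$$

**Step 3: Averaging.** For each block $B$, apply (2) to the random set that equals $V_k$ with probability $y_k$ for $k\in B$, and is otherwise empty. Its marginals are $Y_B$, whose level sets are closed. Sum over $B$ and apply (3) at each level $\theta$ to obtain
$$\sum_ky_k\,\mathbb E_{\mathbb Q}\log\frac1{p(x_{k-1},x_k)}\le\int_0^1\sum_BG_B(\{Y_B>\theta\})\,d\theta\le DR(v,y)+\log\frac1{\mathbb P(E)}.$$
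The left side is at least the minimum of $\sum_ky_k\log(1/p(x_{k-1},x_k))$ over $\mathcal P$. ∎

### A.4 Proof of Theorem 2.2(a)

Choose a rational $a>a_\ell$ and $\delta\in(0,1)$ with $(1-\delta)\alpha/D-2\delta\ge a$. Put $\lambda=\Lambda_\ell(a)>0$. We show that
$$P_t(\kappa)\le C^t\kappa^{-D\lambda}\tag{5}$$
for all positive multiples $t$ of $\ell$, where $C\ge2$. The theorem then follows from Lemma 2.1, taking for $t$ the first multiple of $\ell$ above $D\lambda\log\kappa/(2\log C)$.

**Step 1: From distances to digits.** Translate the grid by a uniformly random vector in $\{0,\dots,2^N-1\}^D$, where $2^N\ge n$. For a given path, let $u_k$ be the highest digit at which $x_{k-1}$ and $x_k$ differ, or $0$ if they coincide. Let $d_k=|x_{k-1}-x_k|$.

We have $\mathbb P(u_k>j)\le d_k2^{-j}$, so $\mathbb E(u_k-\log(1+d_k))_+\le3$. Hence, for at least half of the translations,
$$\sum_k\big(u_k-\log(1+d_k)\big)_+\le6t.\tag{6}$$
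At the price of a factor $2$, we may fix the translation and consider only escape paths that satisfy (6). Every escape path has $\max u>\log(\kappa/D)$.

**Step 2: Grouping profiles.** There are too many profiles for a union bound, so we smooth them. Fix an integer $K$ with $(1+\delta)^{-K}\le\delta/2$, and put
$$n_k=\max_{j:\,u_j\ge1}\big(\lceil\log_{1+\delta}u_j\rceil-K|j-k|\big),\qquad v_k=\lfloor(1+\delta)^{n_k}\rfloor\ge u_k.$$
*Mark* step $k$ if the maximum is attained at $j=k$. A marked step has $v_k\ge1$ and $u_k\ge(1-\delta)v_k$.

If $k$ is unmarked, any maximizer $j$ is marked. The nearest marked step $f$ in the direction of $j$ has $n_f\ge n_k+K$. Hence $v_k\le\frac\delta2(v_f+1)\le\delta v_f$. We *attach* $k$ to $f$.

The *type* of a path is the sequence $(n_k)$ together with the marks. Since $|n_{k+1}-n_k|\le K$, there are at most $(4K+2)^t$ types for each value of $\max n_k$.

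**Step 3: Removing unmarked steps.** Let $u'$ equal $v$ on marked steps and $0$ elsewhere, so that $\max u'=\max v$. For any weighting $y$ supported on marked steps, we claim that
$$R(v,y)\le R(u',y)+2\delta\sum_ky_kv_k.\tag{7}$$

Consider a run $S$ of $u'$ in row $j$. Let $f$ and $g$ be the steps that bound it on the left and right, where these exist. The profile $v$ may cut $S$ further at unmarked steps. Each such cut is attached to a marked step of height at least $j/\delta$, which must be $f$ or $g$.

Let $S_0$ be the piece just after the last cut attached to $f$, or the first piece if there is no such cut. All marked steps inside $S$ lie in $S_0$, and $S_0$ is free only if $S$ is. So $S_0$ contributes to $R(v,y)$ no more than $S$ contributes to $R(u',y)$.

Only two other pieces can contribute. The first piece contributes $y_f$, and differs from $S_0$ only if $j\le\delta v_f$. The last piece contributes $y_g$, and differs from $S_0$ only if $j\le\delta v_g$. Summing over $S$ proves (7).

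**Step 4: Bounding one type.** Take $y$ from Lemma 3.1 for the profile $u'$. By (1) and (6), every path of the given type satisfies
$$\prod_kp(x_{k-1},x_k)^{y_k}\le C^t\,2^{-\alpha(1-\delta)\sum_ky_kv_k}.$$
By Theorem 3.2 and (7), such a path is present with probability at most
$$C^t\,2^{-D\left(a\sum_ky_ku'_k-R(u',y)\right)}\le C^t2^{-D\lambda\max v}.$$
Each value of $\max v$ arises from a bounded number of values of $\max n_k\ge0$. Summing over the types with $\max v>\log(\kappa/D)$ proves (5). ∎

### A.5 Proof of Theorem 2.2(b)

Choose $a<a_\ell$ and an integer $q\ge2$ with $a(1-1/q)\ge\alpha/D$. Since $\Lambda_\ell(a)=0$, there is a design $\mathcal A$ of rate $a$ whose maximum height $M$ satisfies $M>4q\sum_Bw_B$. After stretching and rounding up, we may assume that its allowances are integers. Let $t$ be its number of steps.

**Step 1: A growing design.** Concatenate copies $r=1,2,\dots$ of the profile of $\mathcal A$, where copy $r$ is stretched by $q2^r$ and has its own blocks. Its maximum height is $H_r=q2^rM$. Keep the copies with $H_r\le N$. In rows not divisible by $q$, color the free runs that start in copy $r$ as in the stretched design.

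Let $Z_r$ be the set of multiples of $q$ in $(H_r/2,H_r]$. These sets are disjoint, and $|Z_r|=2^{r-1}M$. Give each block $B$ of copy $r+1$ its own $(q-1)2^{r+1}w_B$ rows of $Z_r$, which is possible by the choice of $M$. Color all free runs in those rows with $B$.

Copy $r$ has already cut these rows, so every column of copy $r+1$ meets each of them in a free run. These runs replace the allowances. Thus every step beyond the first copy, of height $u$ say, has credit at least $a(1-1/q)u\ge\alpha u/D$.

**Step 2: The link distribution.** Draw an independent uniform digit $\xi_s\in\{0,1\}^D$ for each colored run $s$. For each step $k$, include every pair $(x',x)$ such that:

- $x$ and $x'$ agree above the height of step $k$;
- $x$ has digit $\xi_s$ in the row of each run $s$ of color $B(k)$ that contains column $k-1$;
- $x'$ has digit $\xi_s$ in the row of each run $s$ of color $B(k)$ that contains column $k$.

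Also include all self-loops and grid edges.

A step of height $u$ includes a given pair with probability at most $2^{-D\,\mathrm{cr}(k)}\le2^{\alpha H_1}2^{-\alpha u}$, and only if $|x-x'|<D2^u$. Each positive height occurs at most $t$ times. Summing a geometric series gives (1) with some constant $c_0\ge2$.

Let $\mathcal D$ output this link set with probability $1/c_0$, in which case we call the period *active*. Otherwise it outputs only the self-loops. Use the result for both $L^s$ and $L^r$. Then (1) holds with $c=1$.

**Step 3: Escaping quickly.** Let $r\ge1$ be the least integer with $|Z_r|>\log(2\kappa+1)$. Then $H_r\le C\log\kappa\le N$, and $T:=rt\le C\log\log\kappa$.

Suppose the first $T/\ell$ periods are active. Match them, in reverse order, with the blocks of copies $1,\dots,r$. Fill the table as follows. Runs containing column $0$ get the digits of $i$. A run $s$ colored by one of these blocks gets the digit $\xi_s$ drawn in that block's period. All other runs get arbitrary digits.

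The columns $x_0,\dots,x_T$ then satisfy $(x_k,x_{k-1})\in L_{T-k}$ for all $k$. The digits of $x_T$ in the rows $Z_r$ are unconstrained, so $x_T$ can take more than $(2\kappa+1)^D$ values. One of them lies outside $N_i^\kappa$.

**Step 4: The system.** Let $r_i(\tau)=s_i(\tau)\in\{0,1\}$. In an active period, each agent moves to the largest state among the agents linked to it. In any other period, it moves to an independent fair bit.

Let $s$ be identically zero, and let $s'$ be the indicator of the complement of $N_i^\kappa$. With shared randomness, the trajectory from $s'$ always dominates the trajectory from $s$. On the event of Step 3, agent $i$ has state $1$ at time $T$ in the former and state $0$ in the latter. Therefore
$$Q_i(s')-Q_i(s)\ge\gamma^Tc_0^{-T/\ell}\ge(\log\kappa)^{-C}.\qquad∎$$

### A.6 Proof of Proposition 2.4

(a) We may assume that $\kappa$ is large. Take radii with $r_0\ge1$, $r_k\ge2r_{k-1}$ and $r_t\le\kappa$. On an escape path, consider the first $k$ with $|x_k-i|>r_k$. Step $k$ starts within distance $r_{k-1}$ of $i$ and has length above $r_k/2$. Hence
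$$P_t(\kappa)\le C\sum_{k=1}^tr_{k-1}^D\,r_k^{D-\alpha}.$$
In general, take $r_0=\log\kappa$ and $r_k=r_{k-1}^\theta$, where $\theta=2+\frac{D+1}{\alpha-D}$. The sum is $O(1/\log\kappa)$, and $t$ can be of order $\log\log\kappa$. If $\alpha>2D$, take $r_k=2^k\sqrt\kappa$ and $t=\lfloor\frac12\log\kappa\rfloor$. The sum is then $O(\kappa^{D-\alpha/2})$. Lemma 2.1 gives both claims.

(b) By Theorem 2.3, we can choose $\ell$ with $a_\ell D>\alpha$. Use the system of Appendix A.5. Step 3 there works for all values of the digits $\xi_s$, even if the periods share one draw. The initial draw is active and survives $T$ steps with probability at least $\rho^T/c_0$.

(c) A discrepancy crosses at most $\ell$ links of each draw. So Lemma 2.1 holds for the paths of Appendix A.4, with $\gamma^{t/\ell}$ in place of $\gamma^t$, and (5) applies unchanged.

For the example, let each action be the largest observed state. In an active step, let the next state be the largest action among the linked agents. Take the initial actions equal to the initial states. Every active step after the first then carries the value $1$ across $\ell$ links, and Step 4 of Appendix A.5 gives a difference of at least $(\gamma/c_0)^{1+T/\ell}$. ∎

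## B Proof of Theorem 2.3

A single step of height $u$ creates $u$ free runs. Coloring all of them gives a design of rate $1$ with no allowance, so $a_\ell\ge1$. When $\ell=1$, each of the $\sum u_k$ free runs gives credit to at most one step. Thus $\sum w_B\ge(a-1)\sum u_k$, and $a_1=1$. From now on, $\ell\ge2$.

### B.1 Designs of Rate Close to 2

Split the rows $H,H-1,\dots,1$, in this order, into intervals $W_1,F_1,\dots,W_m,F_m$ with
$$|W_1|=1,\qquad|F_n|=|W_{n+1}|=\lceil n/2\rceil\,|W_n|\quad(n<m),\qquad|F_m|=m|W_m|.$$
Their total size satisfies $H\ge\max\{2,\ m!/2^{m-1}\}$. We prove that $a_\ell\ge2-1/H$.

We describe each column by its *word*, the list of colors of its rows. Words $k-1$ and $k$ must agree above row $u_k$. Suppose a word has color $B$ in all rows up to $u$ and in $h$ higher rows. A *move* recolors rows $u-g+1,\dots,u$ with other colors. Viewed as a step of height $u$ in block $B$, traversed in either direction, it has credit
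$$2u+h-g.\tag{8}$$

**Step 1: A bridge between two blocks.** Start with a list of two *end blocks*. In round $n=1,\dots,m$, insert a new block between every two consecutive blocks.

Consider a gap between consecutive blocks of the final list. After round $n$, its position lies between a block inserted in round $n$ and an older block. Define the word of the gap to have the new block's color on $W_n$ and the older block's color on $F_n$, for every $n$.

Let $B$ be a block inserted in round $n$. The words of its two adjacent gaps agree above $W_n$. Both have color $B$ on $W_n$ and on $F_{n+1},\dots,F_m$. Define the *hub word* of $B$ to agree with them above $W_n$ and to have color $B$ in all remaining rows. We turn the hub word into either gap word by moves, working from the top down.

- If $n<m$, recolor $F_n\cup W_{n+1}$ in pieces of size $|W_n|$. This takes $2\lceil n/2\rceil\le n+1$ moves. Then recolor each of $W_{n+2},\dots,W_m$ in one move. The total is at most $m$.
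- If $n=m$, recolor $F_m$ in $m$ pieces of size $|W_m|$.

Every move has $g\le h$. Indeed, $B$ keeps $W_n$ throughout, and when it recolors $W_{j+1}$ in one move it keeps $F_j$, which has the same size. By (8), each move has credit at least twice its height.

The steps of $B$ lead from its left gap word to its hub word, and then to its right gap word. There are at most $2m\le\ell$ of them, and we pad with steps of height $0$.

The hub word of an end block has its own color in all $H$ rows. Its adjacent gap word has that color on every $F_n$, so we recolor $W_1,\dots,W_m$ in $m$ moves. The first move has height $H$ and credit $2H-1$. The others again have $g\le h$.

We have built a *bridge* between two hub words in which every step has credit at least $2-1/H$ times its height.

**Step 2: Growth.** Fix $q_0\ge H$. Concatenate bridges stretched by $q=q_0,q_0+1,\dots,q_1$. Identify the right end block of each bridge with the left end block of the next. A merged block has $2m\le\ell$ steps, and all end blocks are padded as before.

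The hub column that bridge $q>q_0$ inherits is colored only up to row $(q-1)H$. The missing $H$ rows lie in the stretched interval $W_1$, which has $q$ rows. Hence only the first step of the bridge loses credit. It has height $qH$ and loses $H$. Every step therefore has credit at least $2-1/H-1/q_0$ times its height.

Finally, erase the colors of the runs containing column $0$. This affects only the first block, which we give the allowance $2q_0H$. The total allowance stays fixed while the maximum height $q_1H$ tends to infinity. So $\Lambda_\ell(2-1/H-1/q_0)=0$, and letting $q_0\to\infty$ completes the proof. ∎

### B.2 No Design Comes Closer

Put $\eta=1/(6\ell)$ and $\varepsilon=\eta^{\lceil\ell/2\rceil}/5$. A *selection* is a set $I=\{k_1<k_2<\cdots\}$ with at most one step in each block. For $p\ge0$, let $g_1$ be the maximum of $p$ and the heights before $k_1$. For $r>1$, let $g_r$ be the largest height strictly between $k_{r-1}$ and $k_r$, or $0$ if there is none. The *gain* of $I$ is
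$$\Gamma_p(I)=\sum_r\big((1-\varepsilon)u_{k_r}-g_r\big).$$
If all blocks of $I$ precede all blocks of $I'$, then $\Gamma_p(I\cup I')\ge\Gamma_p(I)+\Gamma_p(I')$.

**Lemma B.1.** *For every profile with maximum $M$ and every $p\ge0$, some selection has $\Gamma_p(I)\ge(\eta-\varepsilon)M-\eta p$.*

*Proof.* We use induction on the number of blocks. If $p\ge M$, the empty selection suffices. Otherwise, let $A_1,\dots,A_b$ be the blocks in which the running maximum, started at $p$, increases. Let $M_j$ be its value after $A_j$, put $M_0=p$, and write $\Delta_j=M_j-M_{j-1}$. We build a selection $I_j$ for each $j$.

*Case 1: $\Delta_j\ge2\ell\varepsilon M_j$.* Some step of $A_j$ raises the running maximum by at least $\Delta_j/\ell$. Selecting it alone gains at least $\Delta_j/\ell-\varepsilon M_j\ge\Delta_j/(2\ell)$.

*Case 2: $\Delta_j<2\ell\varepsilon M_j$ and $j\in\{1,b\}$.* Take $I_j=\emptyset$. Its gain is $0\ge\Delta_j/(2\ell)-\varepsilon M$.

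*Case 3: $\Delta_j<2\ell\varepsilon M_j$ and $1<j<b$.* Fix a highest step of $A_j$. On one side of it, the block has $n\le\lceil\ell/2\rceil-1$ further steps. Read the profile in that direction, and number the highest step and these steps $0,\dots,n$. Let $z_h$ be the largest height among steps $h,\dots,n$, with $z_{n+1}=0$. Put $e_h=1-z_h/M_j$, so that $e_0=0$ and $e_{n+1}=1$.

Some $h\le n$ satisfies
$$\eta e_{h+1}\ge e_h+4\varepsilon.\tag{9}$$
Otherwise we would have $1=e_{n+1}<4\varepsilon(\eta^{-1}+\dots+\eta^{-n-1})\le5\varepsilon\eta^{-\lceil\ell/2\rceil}=1$. For this $h$ we have $z_h>z_{h+1}$, so step $h$ has height $z_h$.

Continue reading in the same direction, from the block next to $A_j$ through $A_{j+1}$ or $A_{j-1}$. This is a profile with fewer blocks, and its maximum is at least $(1-2\ell\varepsilon)M_j$. The induction hypothesis, with $z_{h+1}$ in place of $p$, gives a selection in it with gain at least $(\eta e_{h+1}-2\varepsilon)M_j$. Let $I_j$ be this selection together with step $h$.

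The inductive gain already charges every gap between consecutive members of $I_j$, and these charges do not depend on the reading direction. The only further charge in $\Gamma_p(I_j)$ is the initial one, which is at most $M_j$. By (9),
$$\Gamma_p(I_j)\ge(\eta e_{h+1}-2\varepsilon)M_j+(1-\varepsilon)z_h-M_j\ge\varepsilon M_j\ge\frac{\Delta_j}{2\ell}.$$

Combining the cases gives $\sum_j\Gamma_p(I_j)\ge(M-p)/(2\ell)-2\varepsilon M$. Each $I_j$ lies in the blocks from $A_{j-1}$ to $A_{j+1}$. Hence the selections in one residue class of $j$ modulo $3$ can be joined. The best class gains at least $\eta(M-p)-\varepsilon M$. ∎

To finish, take any design of rate $2-\varepsilon$ with maximum height $M$, and let $I$ be the selection from Lemma B.1 with $p=0$. The steps of $I$ touch exactly $\sum_r(u_{k_r}+g_r)$ free runs. They belong to distinct blocks, so each of these runs gives credit to at most one of them. Therefore
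$$\sum_Bw_B\ge\sum_{k\in I}\big((2-\varepsilon)u_k-\mathrm{cr}(k)\big)\ge\Gamma_0(I)\ge(\eta-\varepsilon)M.$$
Thus $\Lambda_\ell(2-\varepsilon)\ge\eta-\varepsilon>0$, and $a_\ell\le2-\varepsilon$. The asymptotic formula in Theorem 2.3 follows from the two bounds and Stirling's formula. ∎
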